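\documentclass[11pt]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the sinh-type regularized Shannon sampling formula: a short proof and a corrected constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kircheis, Potts, and Tasche stated two error estimates for the Shannon sampling formula regularized by a $\sinh$-type window function. The sharper one bounds the uniform error by $3\sqrt{2\delta}\,\e^{-\beta}\|f\|_{L^2(\R)}$, where $\delta$ is the bandwidth, $L>2\delta$ the sampling rate, $m\ge2$ the truncation parameter, and $\beta=\pi m(1-2\delta/L)$. For $\delta/L\ge 1/(8m)$ we derive this estimate in a few lines from the sampling theorem, without the Fourier transform of the window and without Bessel functions. A second short argument extends it to $\delta/L\ge 3/m^2$, gives the constant $8$ in place of $3$ for all parameters, and proves the other estimate exactly as stated. A correction is unavoidable, since the constant $3$ is false for large $m$ and $\delta/L\le 1/(100m^2)$.
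\medskip

\noindent AMS \emph{Subject Classifications}: 94A20, 41A25.
\end{abstract}

\section{Introduction}

Let $\mathcal B_\delta(\R)$ be the space of continuous functions $f\in L^2(\R)$ whose Fourier transform $\hat f(v)=\int_\R f(t)\,\e^{-2\pi\ii vt}\dd t$ vanishes outside $[-\delta,\delta]$. By the Whittaker--Kotelnikov--Shannon sampling theorem, such a function is determined by its samples $f(\ell/L)$, $\ell\in\Z$, as soon as $L\ge2\delta$. The sampling series converges too slowly for computation. One therefore takes $L>2\delta$ and uses the \emph{regularized Shannon sampling formula}
$$
(R_{\varphi,m}f)(t)\coloneqq\sum_{\ell\in\Z}f\big(\tfrac\ell L\big)\,\sinc\big(L\pi(t-\tfrac\ell L)\big)\,\varphi\big(t-\tfrac\ell L\big),\qquad t\in\R .
$$
Here $\sinc x=(\sin x)/x$, $m\in\N\setminus\{1\}$, and $\varphi$ is a window function supported on $[-m/L,m/L]$.

Kircheis, Potts, and Tasche \cite{KPT22} proposed the \emph{$\sinh$-type window function}
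$$
\varphi_{\sinh}(x)\coloneqq\frac{\sinh\big(\beta\sqrt{1-(Lx/m)^2}\,\big)}{\sinh\beta},\qquad |x|\le\frac mL .
$$
We write $R_{\sinh,m}$ for the resulting formula. Their principal result \cite[Theorem~6.1]{KPT22} consists of two assertions for all $f\in\mathcal B_\delta(\R)$ with $0<\delta<L/2$ (in their notation, $\delta/L=\tau/(1+\lambda)$). For $\beta=\pi m(1+2\delta/L)$ and $w_0=(L-2\delta)/(L+2\delta)$, the assertion is
\begin{equation}\label{eq:A}
\|f-R_{\sinh,m}f\|_\infty\le\bigg(\frac{\sqrt{\beta\pi\delta}\;\e^{-\beta\big(1-\sqrt{1-w_0^2}\big)}}{(1-2\e^{-\beta})(1-w_0^2)^{1/4}}+\frac{2\sqrt{2\delta}\,\e^{-\beta}}{1-\e^{-2\beta}}\bigg)\|f\|_{L^2(\R)},
\end{equation}
and for $\beta=\pi m(1-2\delta/L)$ it is
\begin{equation}\label{eq:B}
\|f-R_{\sinh,m}f\|_\infty\le3\sqrt{2\delta}\,\e^{-\beta}\,\|f\|_{L^2(\R)}.
\end{equation}

The proof in \cite{KPT22} combines a general error estimate, several tabulated Bessel integrals, and an inequality that is only tested numerically. The same authors removed the numerical step in \cite[Theorem~4.2]{KPT24}, at the price of the larger error constant $(4+9\sqrt\beta)\,\e^{-\beta}$ for $L=1$ and $\beta\ge\pi$. In both papers, however, the general estimate omits the aliasing terms, see Remark~\ref{rem:gap}. Jiang, Chen, and Chen \cite[Theorem~2.2]{JCC26} compare the window with the function obtained by cutting off its Fourier transform. Their argument covers nonuniform nodes as well. It uses Bessel asymptotics and gives $C\beta\,\e^{-\beta}$ for $\beta\ge1$, with an unspecified $C$. The better order $m^{-1/2}\e^{-\beta}$ for fixed bandwidth is quoted in \cite{HZ26,CZ26}, so we do not claim this order as new.

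Bandlimited windows are much easier to analyze, because they reproduce $f$ exactly. This idea goes back to Helms and Thomas \cite{HT62}. Knab \cite{Kn83} applied it to the window proportional to $\cosh\big(\beta\sqrt{1-(Lx/m)^2}\,\big)$, which he attributes to van der Maas. His argument is recalled in \cite[Section~1]{CZ26}, where the $\cosh$ and $\sinh$ windows appear as separate methods. Our main observation is that Knab's exact formula also controls $R_{\sinh,m}$, since the two unnormalized windows differ by at most $1$ on the whole real line. Related windows have been compared in a similar way for the nonequispaced fast Fourier transform (NFFT), see \cite{PT21}.

It turns out that \cite[Theorem~6.1]{KPT22} cannot be proved as printed, because \eqref{eq:B} is false for very narrow bands. We show the following.
\begin{itemize}
\item The estimate \eqref{eq:A} holds for all parameters.
\item The estimate \eqref{eq:B} holds if $\delta/L\ge\min\{1/(8m),\,3/m^2\}$. With $8$ in place of $3$, it holds for all parameters.
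\item The estimate \eqref{eq:B} fails for $m=2$ and small $\delta/L$. It also fails for all large $m$ if $\delta/L\le1/(100m^2)$, so the restriction above has the right order in $m$.
\end{itemize}

Section~\ref{sec:pre} fixes the normalization and lists the classical facts we use. Section~\ref{sec:cosh} contains the complete proof of \eqref{eq:B} for $\delta/L\ge1/(8m)$, that is, for every oversampling factor $L/(2\delta)$ up to $4m$. In Section~\ref{sec:alias} we sum the aliasing terms, which is needed only for narrower bands and for \eqref{eq:A}. The main Theorem~\ref{thm:main} and the counterexamples follow in Section~\ref{sec:main}, and Section~\ref{sec:concl} summarizes the results.

\section{Normalization and classical facts}\label{sec:pre}

Replacing $f$ by $L^{-1/2}f(\cdot/L)$ preserves the $L^2$ norm, changes the bandwidth to $\delta/L$ and the sampling rate to $1$, and divides both sides of \eqref{eq:A} and \eqref{eq:B} by $\sqrt L$. In Sections~\ref{sec:pre}--\ref{sec:alias} and in all proofs we therefore assume
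$$
L=1,\qquad 0<\delta<\tfrac12,\qquad \beta=2\pi m\alpha .
$$
Then \eqref{eq:A} corresponds to $\alpha=\frac12+\delta$ and \eqref{eq:B} to $\alpha=\frac12-\delta$. We have to estimate
$$
E\coloneqq\sup\big\{\|f-R_{\sinh,m}f\|_\infty:\ f\in\mathcal B_\delta(\R),\ \|f\|_{L^2(\R)}=1\big\}.
$$

For $g\in\mathcal B_{1/2}(\R)$ and $t\in\R$, the sampling theorem and the Parseval identity state that
\begin{equation}\label{eq:WKS}
g(t)=\sum_{\ell\in\Z}g(\ell)\sinc(\pi(t-\ell)),\qquad\sum_{\ell\in\Z}|g(\ell)|^2=\|g\|_{L^2(\R)}^2 .
\end{equation}
In particular $\sum_\ell\sinc^2(\pi(t-\ell))=1$. Since $0\le1-\varphi_{\sinh}\le1$, the Cauchy--Schwarz inequality gives the trivial bound
\begin{equation}\label{eq:triv}
E\le1 .
\end{equation}
By the Paley--Wiener theorem \cite[Chapter~19]{Ru87}, a function $g\in L^2(\R)$ lies in $\mathcal B_\delta(\R)$ if and only if it extends to an entire function with $|g(z)|\le C\,\e^{2\pi\delta|z|}$.

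From Section~\ref{sec:alias} on we also use Bessel's integral
\begin{equation}\label{eq:Bessel}
\frac1{2\pi}\int_0^{2\pi}\e^{p\cos\theta+q\sin\theta}\dd\theta=I_0\big(\sqrt{p^2+q^2}\,\big)=J_0\big(\sqrt{-p^2-q^2}\,\big),\qquad p,q\in\mathbb C,
\end{equation}
the decay $J_0'(x)=\mathcal O(x^{-1/2})$ as $x\to\infty$, and the standard bounds
\begin{equation}\label{eq:J0}
-0.403\le J_0(x)\le1,\qquad|J_0(x)|\le\sqrt{\frac2{\pi x}},\qquad x>0,
\end{equation}
see \cite[Chapter~9]{AS72} and \cite[Theorem~7.31.2]{Sz75}.

\section{Comparison with a bandlimited window function}\label{sec:cosh}

\begin{theorem}\label{thm:cosh}
Let $0<\delta<\frac12$, $m\in\N\setminus\{1\}$, and $\beta=\pi m(1-2\delta)$. Then
\begin{equation}\label{eq:cosh}
E\le\frac{\sqrt{2/m}}{\e^\beta-1}.
\end{equation}
If in addition $\delta\ge1/(8m)$, then $E\le3\sqrt{2\delta}\,\e^{-\beta}$.
\end{theorem}

\begin{proof}
Here $\alpha=\frac12-\delta$. Since $\cosh$ is even, the function $c(z)\coloneqq\cosh\big(2\pi\alpha\sqrt{m^2-z^2}\,\big)$ is entire. It is bounded on $\R$ and satisfies $|c(z)|\le\e^{2\pi\alpha(m+|z|)}$. Fix $f\in\mathcal B_\delta(\R)$ and $t\in\R$. By the Paley--Wiener theorem,
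$$
g(x)\coloneqq f(x)\,\big(c(t-x)-\e^{-\beta}\big)
$$
belongs to $\mathcal B_{1/2}(\R)$, and $g(t)=f(t)\sinh\beta$. We expand $g(t)$ by \eqref{eq:WKS} and subtract $(R_{\sinh,m}f)(t)\sinh\beta$. This gives
\begin{equation}\label{eq:id}
\big(f(t)-(R_{\sinh,m}f)(t)\big)\sinh\beta=\sum_{\ell\in\Z}f(\ell)\sinc(\pi(t-\ell))\,r(t-\ell),
\end{equation}
where
$$
r(x)\coloneqq c(x)-\e^{-\beta}-\varphi_{\sinh}(x)\sinh\beta=
\begin{cases}
\e^{-2\pi\alpha\sqrt{m^2-x^2}}-\e^{-\beta}, & |x|\le m,\\[1ex]
\cos\big(2\pi\alpha\sqrt{x^2-m^2}\,\big)-\e^{-\beta}, & |x|>m.
\end{cases}
$$
On $[-m,m]$ the function $r$ is non-negative and convex, with $r(0)=0$ and $r(\pm m)<1$. Hence $r(x)\le|x|/m$ there, and
$$
|\sinc(\pi x)\,r(x)|\le\frac{1+\e^{-\beta}}{\pi\max\{m,|x|\}},\qquad x\in\R .
$$
The function $\max\{m,|x|\}^{-2}$ is non-increasing in $|x|$. Its sum over $t+\Z$ is therefore at most its maximum plus its integral, which is $\frac1{m^2}+\frac4m\le\frac9{2m}$. Applying the Cauchy--Schwarz inequality to \eqref{eq:id}, we obtain
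$$
E\le\frac{1+\e^{-\beta}}{\pi\sinh\beta}\,\sqrt{\frac9{2m}}=\frac3\pi\,\frac{\sqrt{2/m}}{\e^\beta-1},
$$
which implies \eqref{eq:cosh}.

Now let $\delta\ge1/(8m)$. If $\beta\ge\pi$, then \eqref{eq:cosh} gives $\e^\beta E\le\frac{\sqrt8}{1-\e^{-\pi}}\sqrt{2\delta}<3\sqrt{2\delta}$. If $\beta<\pi$, then $\delta>\frac14$, and \eqref{eq:cosh} and \eqref{eq:triv} give $\e^\beta E\le\sqrt{2/m}+E\le2<3\sqrt{2\delta}$.
\end{proof}

\section{Aliasing error of regularized Shannon sampling formulas}\label{sec:alias}

The bound \eqref{eq:cosh} does not tend to zero with $\delta$, and its proof needs $\alpha+\delta\le\frac12$. For the remaining cases we treat each frequency separately by Poisson summation, as is customary for the NFFT \cite{Ba21,PT21}. The first step works for a general window.

\begin{lemma}\label{lem:alias}
Let $\varphi\colon\R\to\R$ be even, continuous, and supported on $[-m,m]$, with $\varphi(0)=1$ and $\hat\varphi\in L^1(\R)$. Put $T(u)\coloneqq\int_u^\infty\hat\varphi(v)\dd v$. Then for $f\in\mathcal B_\delta(\R)$, $t\in\R$, and $z=\e^{2\pi\ii t}$ we have
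\begin{equation}\label{eq:rep}
f(t)-(R_{\varphi,m}f)(t)=\int_{-\delta}^\delta\hat f(v)\,\e^{2\pi\ii vt}\,\Delta(v,t)\dd v,
\end{equation}
where, summing over both signs,
\begin{equation}\label{eq:Delta}
\Delta(v,t)=\sum_\pm(1-z^{\pm1})\sum_{k=0}^\infty z^{\pm k}\,T\big(k+\tfrac12\pm v\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(x)\coloneqq\sinc(\pi x)\,\varphi(x)$. From $\sinc(\pi x)=\int_{-1/2}^{1/2}\e^{2\pi\ii ux}\dd u$ we get $\hat\psi(v)=T(v-\frac12)-T(v+\frac12)$. By Fourier inversion of $f$, formula \eqref{eq:rep} holds with
$$
\Delta(v,t)=1-\sum_{\ell\in\Z}\psi(t-\ell)\,\e^{-2\pi\ii v(t-\ell)} .
$$
The last sum is a continuous $1$-periodic function of $t$ with value $1$ at $t=0$. Its Fourier coefficients $\hat\psi(n+v)$, $n\in\Z$, are absolutely summable, because $\hat\varphi\in L^1(\R)$. Since $\hat\psi$ is even, it follows that
$$
\Delta(v,t)=\sum_{n\in\Z}\hat\psi(n+v)\,(1-z^n)=\sum_\pm\sum_{n=1}^\infty\Big(T\big(n-\tfrac12\pm v\big)-T\big(n+\tfrac12\pm v\big)\Big)(1-z^{\pm n}).
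$$
As $T(u)\to0$ for $u\to\infty$, summation by parts gives \eqref{eq:Delta}.
\end{proof}

For $\varphi=\varphi_{\sinh}$ we set
$$
G(u)\coloneqq2\,T(u)\sinh\beta,\qquad S(u)\coloneqq\sum_{k=0}^\infty|G(u+k)|,\qquad j(v)\coloneqq J_0\big(2\pi m\sqrt{v^2-\alpha^2}\,\big).
$$
In the next lemma, one integration by parts takes the place of the tabulated integrals and the numerical step in \cite{KPT22}.

\begin{lemma}\label{lem:tail}
Let $m\in\N\setminus\{1\}$ and $\beta=2\pi m\alpha$ with $\alpha>0$. Then $\hat\varphi_{\sinh}\in L^1(\R)$ and
\begin{equation}\label{eq:G}
G(u)=-\int_u^\infty\frac\alpha v\,j'(v)\dd v=\int_u^\infty\frac\alpha{v^2}\,\big(j(u)-j(v)\big)\dd v,\qquad u>0 .
\end{equation}
For $u\ge\alpha$ we have
\begin{equation}\label{eq:Gest}
|G(u)|\le\min\bigg\{1.403,\ \frac{2\alpha}{\pi\sqrt m\;u\,(u^2-\alpha^2)^{1/4}}\bigg\},\qquad S(u+1)\le\frac{5\alpha}{3\sqrt m},
\end{equation}
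and in particular
\begin{equation}\label{eq:Sest}
S(u)\le1.403+1.18\,\alpha .
\end{equation}
\end{lemma}

\begin{proof}
In the Fourier integral we substitute $x=m\sin\theta$, and then $\theta\mapsto\pi-\theta$ in the term containing $\e^{-\beta\cos\theta}$. By \eqref{eq:Bessel} we obtain for $v>0$ that
$$
2\,\hat\varphi_{\sinh}(v)\sinh\beta=m\int_0^{2\pi}\e^{2\pi m(\alpha\cos\theta-\ii v\sin\theta)}\cos\theta\dd\theta=\frac{\partial j(v)}{\partial\alpha}=-\frac\alpha v\,j'(v).
$$
The last equality holds because $j$ depends only on $v^2-\alpha^2$. Thus $\hat\varphi_{\sinh}(v)=\mathcal O(|v|^{-3/2})$, and \eqref{eq:G} follows by integration by parts.

For $v\ge u\ge\alpha$, the bounds \eqref{eq:J0} show that $|j(u)-j(v)|$ is at most $1.403$ and at most $\frac2{\pi\sqrt m}(u^2-\alpha^2)^{-1/4}$. Since $\int_u^\infty\alpha v^{-2}\dd v=\alpha/u\le1$, this proves the estimate of $G(u)$. For $k\ge1$ it yields $|G(u+k)|\le\frac{2\alpha}{\pi\sqrt m}\,k^{-3/2}$. The remaining claims follow from $\frac2\pi\,\zeta(\frac32)=1.663\ldots<\frac53$ and $\frac5{3\sqrt2}<1.18$.
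\end{proof}

By \eqref{eq:Delta} we have $|\Delta(v,t)|\sinh\beta\le S(\frac12+v)+S(\frac12-v)$. Hence the Cauchy--Schwarz inequality in \eqref{eq:rep} gives, with $U\coloneqq[\frac12-\delta,\frac12+\delta]$,
\begin{equation}\label{eq:ES}
E\le\frac{2\,\|S\|_{L^2(U)}}{\sinh\beta}\le\frac{4\sqrt{2\delta}\,\e^{-\beta}}{1-\e^{-2\beta}}\;\sup_{u\in U}S(u).
\end{equation}

\section{Error estimates for the sinh-type window function}\label{sec:main}

We can now prove the corrected form of \cite[Theorem~6.1]{KPT22}.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal B_\delta(\R)$ with $0<\delta<L/2$, and let $m\in\N\setminus\{1\}$.
\begin{enumerate}
\item If $\beta=\pi m(1+2\delta/L)$, then the error estimate \eqref{eq:A} holds.
\item If $\beta=\pi m(1-2\delta/L)$, then
$$
\|f-R_{\sinh,m}f\|_\infty\le C\,\sqrt{2\delta}\,\e^{-\beta}\,\|f\|_{L^2(\R)},\qquad
C=\begin{cases}3, & \frac\delta L\ge\min\big\{\frac1{8m},\frac3{m^2}\big\},\\[.5ex] 8, & \text{otherwise}.\end{cases}
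$$
\end{enumerate}
\end{theorem}

\begin{proof}
As before, let $L=1$.

\medskip\noindent\textbf{Case 1 ($\alpha=\frac12+\delta$).}
Here $U=[\alpha w_0,\alpha]$ and $\beta\ge4\pi\alpha>2\pi$. Put $\gamma\coloneqq\beta\sqrt{1-w_0^2}$.

If $\beta w_0=\pi m(1-2\delta)<2$, then $\delta>\frac13$ and $\beta-\gamma\le\beta w_0^2<4/\beta<2/\pi$. The first term in the bracket of \eqref{eq:A} then exceeds $\pi\sqrt{2/3}\,\e^{-2/\pi}>1$, so \eqref{eq:A} follows from \eqref{eq:triv}.

Now let $\beta w_0\ge2$ and $u\in U$. On $U$ the function $j$ decreases from $I_0(\gamma)$ to $1$, and $\alpha/v\le1/w_0\le\beta/2$. The first formula in \eqref{eq:G} therefore gives $0\le G(u)-G(\alpha)\le\frac\beta2(I_0(\gamma)-1)$. We estimate $G(\alpha)$ by \eqref{eq:Gest} and, since $u+1\ge\alpha$, we estimate $S(u+1)$ by \eqref{eq:Sest}. This yields
$$
2S(u)\le\beta\,(I_0(\gamma)-1)+5.612+2.36\,\alpha\le\beta\,I_0(\gamma)+1,
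$$
because $\beta-2.36\,\alpha\ge(4\pi-2.36)/2>5$. Further, \eqref{eq:Bessel} and $\cos\theta\le1-2\theta^2/\pi^2$ for $|\theta|\le\pi$ imply $I_0(\gamma)\le\sqrt{\pi/(8\gamma)}\;\e^\gamma$. Hence \eqref{eq:ES} gives
$$
E\le\frac{\beta\sqrt{\pi\delta/\gamma}\;\e^{\gamma-\beta}+2\sqrt{2\delta}\,\e^{-\beta}}{1-\e^{-2\beta}} .
$$
Since $\beta/\sqrt\gamma=\sqrt\beta\,(1-w_0^2)^{-1/4}$ and $1-\e^{-2\beta}>1-2\e^{-\beta}>0$, this proves \eqref{eq:A}.

\medskip\noindent\textbf{Case 2 ($\alpha=\frac12-\delta$).}
Here $U=[\alpha,\alpha+2\delta]$. By Theorem~\ref{thm:cosh} we may assume $\delta<1/(8m)$, so that $\beta>5$ and $\e^{-2\beta}<10^{-4}$. By \eqref{eq:Sest} we have $S\le1.993$ on $U$, and \eqref{eq:ES} gives $E\le8\sqrt{2\delta}\,\e^{-\beta}$.

If moreover $\delta\ge3/m^2$, then $m\ge25$ and $\alpha>0.495$. In this case \eqref{eq:Gest} gives $S\le|G|+\frac16$ on $U$ and
$$
\frac1{2\delta}\int_UG(u)^2\dd u\le\frac1{2\delta}\int_U\frac{4\dd u}{\pi^2m\sqrt{2\alpha(u-\alpha)}}=\frac4{\pi^2\sqrt{\alpha m^2\delta}}<\frac13 .
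$$
Thus $\|S\|_{L^2(U)}\le\big(\frac1{\sqrt3}+\frac16\big)\sqrt{2\delta}<0.745\sqrt{2\delta}$, and the first inequality in \eqref{eq:ES} gives $E\le3\sqrt{2\delta}\,\e^{-\beta}$.
\end{proof}

The rest of this section explains why \eqref{eq:B} needs a restriction. For $L=1$ we use the test function
$$
f_\delta(t)\coloneqq\sqrt{2\delta}\,\sinc\big(2\pi\delta(t-\tfrac12)\big).
$$
It satisfies $\|f_\delta\|_{L^2(\R)}=1$ and $\hat f_\delta(v)=(2\delta)^{-1/2}\e^{-\pi\ii v}$ on $[-\delta,\delta]$. By scaling, the conclusions carry over to every $L$.

\begin{example}\label{ex:counter}
Let $m=2$ and $\beta=2\pi(1-2\delta)$. The value $(R_{\sinh,2}f_\delta)(\frac12)$ involves only the four samples at $-1,0,1,2$. As $\delta\to0$, we have $\beta\to2\pi$ and $f_\delta/\sqrt{2\delta}\to1$ pointwise. Therefore
\begin{align*}
\lim_{\delta\to0}\,\frac{\sinh\beta}{\sqrt{2\delta}}\,\big(f_\delta-R_{\sinh,2}f_\delta\big)\big(\tfrac12\big)
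&=\sinh2\pi-\frac4\pi\sinh\frac{\pi\sqrt{15}}2+\frac4{3\pi}\sinh\frac{\pi\sqrt7}2\\
&=267.7448\ldots-279.2423\ldots+13.5379\ldots\;>\;2.04 .
\end{align*}
Since $1/\sinh\beta>2\e^{-\beta}$, the error exceeds $4.08\sqrt{2\delta}\,\e^{-\beta}$ for all sufficiently small $\delta$. This contradicts \eqref{eq:B}.
\end{example}

\begin{remark}\label{rem:gap}
The discrepancy comes from the general estimate \cite[Theorem~3.2]{KPT22}. Its proof identifies the periodic function $\sum_\ell f(\ell)\,\e^{-2\pi\ii v\ell}$ with $\hat f(v)$ on all of $\R$, and so drops the translates of $\hat f$. The same step occurs in the proof of \cite[Theorem~2.1]{KPT24}. In the setting of Example~\ref{ex:counter}, the estimate of \cite[Theorem~3.2]{KPT22} and \eqref{eq:Gest} would give
$$
E\le\sqrt{2\delta}\,\max_{|v|\le\delta}\big|T(\tfrac12+v)+T(\tfrac12-v)\big|\le\frac{1.403\,\sqrt{2\delta}}{\sinh\beta},
$$
which the example refutes. Lemma~\ref{lem:alias} can be used instead for windows that satisfy its assumptions.
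\end{remark}

Finally we show that the threshold in Theorem~\ref{thm:main} has the right order in $m$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $m_0$ with the following property. If $m\ge m_0$, $0<\delta/L\le1/(100m^2)$, and $\beta=\pi m(1-2\delta/L)$, then \eqref{eq:B} fails for some $f\in\mathcal B_\delta(\R)$.
\end{theorem}

\begin{proof}
Let $L=1$, $\alpha=\frac12-\delta$, and $u\in U$. Then $0\le u^2-\alpha^2\le2\delta$, so $J_0(x)\ge1-x^2/4$ gives $j(u)\ge1-2\pi^2m^2\delta>0.8$. Also $\alpha/u\ge1-4\delta$. By \eqref{eq:G} and \eqref{eq:J0},
$$
G(u)\ge\frac\alpha u\,j(u)-\frac\alpha{\pi\sqrt m}\int_\alpha^\infty\frac{\dd v}{v^2\,(v^2-\alpha^2)^{1/4}}\ge0.8-\mathcal O(m^{-1/2}),
$$
where the implied constant is absolute because $\frac14\le\alpha\le\frac12$. For $t=\frac12$ we have $z=-1$, and \eqref{eq:Delta} and \eqref{eq:Gest} yield
$$
\Delta\big(v,\tfrac12\big)\sinh\beta=\sum_\pm\sum_{k=0}^\infty(-1)^k\,G\big(k+\tfrac12\pm v\big)\ge1.6-\mathcal O(m^{-1/2}),\qquad|v|\le\delta .
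$$
For large $m$ we thus have $\Delta(v,\frac12)>3\e^{-\beta}$ on $[-\delta,\delta]$. By \eqref{eq:rep}, the error for $f_\delta$ at $t=\frac12$ equals $(2\delta)^{-1/2}\int_{-\delta}^\delta\Delta(v,\frac12)\dd v$, which exceeds $3\sqrt{2\delta}\,\e^{-\beta}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The $\sinh$-type window function lies within $1/\sinh\beta$ of a bandlimited function. Together with the sampling theorem and the Cauchy--Schwarz inequality, this fact proves \eqref{eq:B} for all oversampling factors up to $4m$. Poisson summation and one integration by parts then give \eqref{eq:A} for all parameters, and \eqref{eq:B} for $\delta/L\ge3/m^2$.

For narrower bands the factor $\sqrt{2\delta}\,\e^{-\beta}$ remains valid, but the constant $3$ can fail. The smallest constant that works for all parameters lies between $4.08$ and $8$. We have not determined its value, nor the exact range of $\delta/L$ in which the constant $3$ suffices.

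\end{document}
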